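# Second Order Analysis of Coherence Dilution for Every State, and the Failure of the Gaussian Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi, Fang and Wang showed that the distillable coherence of every state has a Gaussian second order term. They asked for the corresponding expansion of the coherence cost under incoherent operations. We determine it for every finite-dimensional state and every fixed error in $(0,1)$, with remainder $o(\sqrt n)$. The Gaussian form carries over exactly when all decompositions attaining the coherence of formation have the same varentropy. This always holds at full rank, but it fails for explicit states of lower rank. In general, the limit law is the value of a decision problem on one classical Gaussian variable and finitely many thermal oscillators. We solve this problem in closed form in the commuting case, and show by example that the oscillators cannot be dispensed with. For one state of dimension seven, dilution at exactly the optimal rate has limiting squared fidelity $\frac12+\frac1{2\pi}\arctan\frac1{\sqrt2}$ instead of $\frac12$. All results also hold for the LOCC entanglement cost of maximally correlated states.

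## 1 Introduction

*Resource dilution* is the task of preparing a target state from as few standard units of a resource as possible. For $n$ copies and a fixed error $\varepsilon$, the cost has a leading term linear in $n$. The next term, of order $\sqrt n$, describes the tradeoff between cost and error. In many tasks it is a standard deviation times a normal quantile. This paper determines how far that pattern extends in the resource theory of coherence.

**Coherence distillation and coherence cost.** For maximally incoherent operations and several of their subclasses, Hayashi, Fang and Wang [HFW20] proved that every state satisfies
$$C_d^\varepsilon(\rho^{\otimes n})=nD(\rho\|\Delta(\rho))+\sqrt{nV(\rho\|\Delta(\rho))}\,\Phi^{-1}(\varepsilon^2)+O(\log n).$$
They asked for the second order expansion of the cost under incoherent operations (IO), and suggested studying it through an eavesdropper of limited power. The first order rate is the coherence of formation $C_f$ [WY16]. The direct analogue of their theorem would be
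$$C_c^\varepsilon(\rho^{\otimes n})=nC_f(\rho)+\sqrt{nV}\,\Phi^{-1}(1-\varepsilon^2)+o(\sqrt n)\tag{1}$$
for some $V=V(\rho)$. We characterize the states for which (1) holds and find its replacement for all others.

**Earlier work on dilution.** The one-shot cost is known exactly [BD11, ZLY+18], but as an optimization over all decompositions of $\rho^{\otimes n}$. The second order term for pure states is in [DL15]. A strong converse for entanglement dilution was proved recently; see [PG26] and the concurrent work cited there.

The closest work is [QQ26], on qubit–qudit entanglement. It tests every preparation with a single observable that supports the formation measure, and whose statistics on the target are those of an independent sum. Such supporting observables go back to [Sho04] and exist at full rank. We do not present the full-rank case as our contribution. Our subject is the boundary of the state space, where the required observable may fail to exist (Remark 1).

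**States that are not of full rank.** The cost equals the logarithm of the list size that a measuring eavesdropper needs to guess the outcome of an incoherent measurement. The surprisal of that outcome has two parts:

- an observable $H$ on the support of $\rho$, with variance $V_0$, which she can estimate;
- a noise term pointing out of the support, which she cannot observe.

She can set the variance of the noise by choosing among the optimal decompositions, whose varentropies fill an interval $[V_-,V_+]$. So she first estimates $H$ on all copies. She then takes little noise if the estimate is favourable and much noise if it is not. Our converse shows that nothing better is possible. In particular, entangled measurements do not let her react to the noise itself.

A choice between two variances also occurs in channel coding [PPV10], and switching between them is the idea of timid/bold feedback coding [WSA20]. Here a single choice is made, after a quantum measurement.

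| Condition | Limit of the squared fidelity at cost $nC_f+z\sqrt n$ |
|---|---|
| $V_-=V_+=V$ | $\Phi(z/\sqrt V)$ |
| $V_-<V_+$, $V_0=0$ | $\max_\pm\Phi(z/\sqrt{V_\pm})$ |
| $V_-<V_+$, $V_0>0$, $[H,\rho]=0$ | a normal law convolved with a two-piece normal law, Eq. (15) |
| $V_-<V_+$, $[H,\rho]\ne0$ | the value (6), strictly between the two preceding formulas |

*Table 1: The four regimes, at continuity points of the limit. Each of them occurs.*

**Outline and main contributions.**

- Section 3 states the exact one-shot connection between dilution and list decoding.
- Section 4 proves the second order expansion for every state (Theorem 4). The main step is a lower bound on the cost that holds for all protocols.
- Section 5 shows that (1) holds for all $\varepsilon$ if and only if $V_-=V_+$, establishes Table 1, and gives explicit examples (Theorem 9).
- The appendices contain two technical lemmas.

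## 2 Preliminaries

Logarithms are natural. The reference basis of $\mathbb C^d$ is $\{|b\rangle\}$. For a vector $\psi$, we write $|\psi|^2$ for the vector with entries $|\psi_b|^2$. The Shannon entropy is $S(q)$, and $S(\psi):=S(|\psi|^2)$. We put $K_q:=\operatorname{diag}(-\ln q_b)$ and $K_\psi:=K_{|\psi|^2}$, with $0\cdot\infty=0$.

The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and the purified distance is $P=\sqrt{1-F^2}$. The letter $N$ denotes an independent standard normal variable with distribution function $\Phi$. We read $\Phi(t/\sqrt0)$ as $\mathbf 1[t\ge0]$.

The coherence of formation $C_f=C_f(\rho)$ is the minimum of $\sum_yp_yS(\psi_y)$ over decompositions $\rho=\sum_yp_y\psi_y\psi_y^\dagger$ into unit vectors. A minimizer is called *optimal*. Its *varentropy* is
$$\sum_yp_y\|K_{\psi_y}\psi_y\|^2-C_f^2 .$$
The least and greatest varentropies of optimal decompositions are $V_-$ and $V_+$. Finally, $W$ is the support of $\rho$ and $\Pi$ is the projector onto it.

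## 3 Coherence dilution and list decoding

### 3.1 Framework of coherence dilution

Let $\Psi_M$ be the maximally coherent state of dimension $M$. Let $\mathcal O\in\{\mathrm{SIO},\mathrm{DIIO},\mathrm{IO}\}$, where $\mathrm{SIO}\subseteq\mathrm{DIIO}\subseteq\mathrm{IO}$ are the strictly incoherent, dephasing-covariant incoherent, and incoherent operations as in [HFW20]. The one-shot cost is
$$C_{c,\mathcal O}^\varepsilon(\rho):=\min\{\ln M: P(\Lambda(\Psi_M),\rho)\le\varepsilon,\ \Lambda\in\mathcal O\}.$$

### 3.2 Framework of list decoding

Bob measures $\rho$ in the reference basis. Eve measures a purifying system and names at most $M$ candidates for his outcome. Her measurement corresponds to a decomposition $\rho=\sum_j\psi_j\psi_j^\dagger$ into unnormalized vectors. Her optimal success probability is
$$Q(\rho,M):=\sup\Big\{\sum_j\sum_{b\in T_j}|\psi_j(b)|^2:\ \sum_j\psi_j\psi_j^\dagger=\rho,\ |T_j|\le M\Big\}.$$

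### 3.3 Relation between dilution and list decoding

The following combines known one-shot results with the fidelity argument of [SKB10].

**Proposition 1 (Exact one-shot connection).** *For integer $M\ge1$,*
$$\max_{\Lambda\in\mathcal O}F(\Lambda(\Psi_M),\rho)^2=Q(\rho,M).$$
*The same value is the optimal squared fidelity for preparing $\rho_{\rm mc}=\sum\rho_{bb'}|bb\rangle\langle b'b'|$ by LOCC from a maximally entangled state of rank $M$.*

**Proof.** Under both SIO and IO, the states reachable from $\Psi_M$ are exactly the mixtures of vectors with at most $M$ nonzero entries [ZLY+18, Theorem 6]. Write such a state as $\sigma=\sum_j\phi_j\phi_j^\dagger$ with $\phi_j$ supported on $T_j$, adding zero vectors if necessary.

By Uhlmann's theorem, $F(\sigma,\rho)$ is the maximum of $|\sum_j\langle\phi_j,\psi_j\rangle|$ over decompositions $\{\psi_j\}$ of $\rho$. Maximizing first over the $\phi_j$ by Cauchy–Schwarz gives the claim.

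Under LOCC, the reachable states are the mixtures of vectors of Schmidt rank at most $M$ [BD11]. The decompositions of $\rho_{\rm mc}$ are the images of those of $\rho$ under $|b\rangle\mapsto|bb\rangle$. The best squared overlap with a unit vector of Schmidt rank at most $M$ is the sum of the $M$ largest squared Schmidt coefficients. The same argument therefore applies. ∎

## 4 Second order analysis

### 4.1 Optimal decompositions

**Lemma 2.** *There is a unique Hermitian operator $H$ on $W$ such that*
$$\langle\psi|H|\psi\rangle\le S(\psi)\ \text{ for all unit }\psi\in W,\qquad \operatorname{tr}\rho H=C_f.\tag{2}$$
*Call $\psi$ tight if it gives equality in (2). Put*
$$V_0:=\operatorname{tr}\rho H^2-C_f^2,\qquad u(\psi):=\|K_\psi\psi\|^2-\|H\psi\|^2 .$$

1. *A decomposition is optimal if and only if all its vectors are tight. A tight vector satisfies $\Pi K_\psi\psi=H\psi$, and hence $u(\psi)=\|(1-\Pi)K_\psi\psi\|^2$.*
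2. *Over optimal decompositions, $\sum_yp_yu(\psi_y)$ ranges over the interval $[u_-,u_+]$, where $u_\pm:=V_\pm-V_0$. At full rank, $u_\pm=0$.*
3. *For every distribution $q$ and every state $\omega$ on $W$, we have $\operatorname{tr}\omega(K_q-H)\ge0$. For given $q$, at most one state gives equality. That state is pure, and its vector is tight with $|\psi|^2=q$.*

**Proof.** The function $C_f$ is finite and convex on the states supported on $W$, and $\rho$ lies in their relative interior. A subgradient at $\rho$ gives (2). The first claim of part 1 follows by averaging (2).

The function $S(\psi)-\langle\psi|H|\psi\rangle$ is $C^1$ on the unit sphere of $W$. At a minimum, the Lagrange condition gives $\Pi K_\psi\psi-H\psi=\mu\psi$. Taking the inner product with $\psi$ gives $\mu=0$. The vectors of an optimal decomposition span $W$, so these equations determine $H$.

The varentropy of an optimal decomposition equals $V_0+\sum_yp_yu(\psi_y)$. The pairs $(\psi\psi^\dagger,u(\psi))$ with $\psi$ tight form a compact set. Its convex hull is compact, which gives part 2.

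For part 3, every unit $\psi\in W$ satisfies
$$\langle\psi|K_q-H|\psi\rangle=D(|\psi|^2\|q)+\big[S(\psi)-\langle\psi|H|\psi\rangle\big]\ge0.\tag{3}$$
If $\omega$ gives equality, then every unit vector in its support is tight and has $|\psi|^2=q$. A subspace of dimension two or more contains a unit vector that vanishes at any prescribed coordinate. So $\omega$ has rank one. Applying this to the average of two such states proves uniqueness. ∎

**Remark 1.** Suppose some $H'$ satisfies (2) for all unit vectors of $\mathbb C^d$. The Lagrange condition then gives $K_\psi\psi=H'\psi$ in every optimal decomposition. All varentropies therefore equal $\operatorname{Var}_\rho H'$. Hence no such observable exists when $V_-<V_+$.

### 4.2 The Gaussian model and the limit law

We use the usual Gaussian description of collective fluctuations [GVV89, KG09]. Write $\rho=\sum_i\lambda_i\Pi_i$ with distinct $\lambda_i>0$. Let $r_k\in(0,1)$ run over the distinct ratios $\lambda_i/\lambda_j<1$, and set
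$$H_0:=\sum_i\Pi_i(H-C_f)\Pi_i,\qquad A_k:=\sum_{\lambda_i/\lambda_j=r_k}\Pi_jH\Pi_i .$$
Discard the indices with $A_k=0$. Then
$$H-C_f=H_0+\sum_k(A_k+A_k^\dagger),\qquad A_k\sqrt\rho=\sqrt{r_k}\,\sqrt\rho\,A_k.\tag{4}$$

The *Gaussian model* has a classical standard normal variable $\xi$, omitted if $H_0=0$. It also has one oscillator $a_k$ for each $k$, in the thermal state $(1-r_k)r_k^{a_k^\dagger a_k}$. Its algebra $\mathfrak M$ consists of the bounded operator-valued functions of $\xi$. The trace $\operatorname{Tr}$ includes the average over $\xi$, and $\tau$ denotes the product of the thermal states. Define
$$\hat H_0:=(\operatorname{tr}\rho H_0^2)^{1/2}\xi,\qquad \hat A_k:=\big((1-r_k)\operatorname{tr}\rho A_kA_k^\dagger\big)^{1/2}a_k,\qquad X:=\hat H_0+\sum_k(\hat A_k+\hat A_k^\dagger).\tag{5}$$
In the state $\tau$, the observable $X$ is centered normal with variance $V_0$. There are no oscillators exactly when $[H,\rho]=0$.

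**Definition 3 (Limit law).** Let
$$\mathcal L_\rho(z):=\sup\ \sum_u\operatorname{Tr}\Big[\tau_u\,\Phi\Big(\frac{z-X}{\sqrt u}\Big)\Big].\tag{6}$$
The supremum is over decompositions $\tau=\sum_u\tau_u$ into positive operators, indexed by finite subsets of $[u_-,u_+]$. Put $\mathcal L_\rho^{-1}(p):=\inf\{z:\mathcal L_\rho(z)\ge p\}$.

Such decompositions have the form $\tau_u=\sqrt\tau E_u\sqrt\tau$ for a measurement $\{E_u\}$ in $\mathfrak M$. Thus Eve measures the purification of $\tau$, chooses $u$, and wins if $X+\sqrt uN\le z$.

We can now state the main result. Write $Q_n(z):=Q(\rho^{\otimes n},e^{nC_f+z\sqrt n})$.

**Theorem 4 (Second order expansion).** *Let $\rho$ be any state on $\mathbb C^d$, let $\varepsilon\in(0,1)$, and let $\mathcal O\in\{\mathrm{SIO},\mathrm{DIIO},\mathrm{IO}\}$. Then*
$$C^\varepsilon_{c,\mathcal O}(\rho^{\otimes n})=nC_f(\rho)+\sqrt n\,\mathcal L_\rho^{-1}(1-\varepsilon^2)+o(\sqrt n).$$
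*Moreover, $Q_n(z)\to\mathcal L_\rho(z)$ at every continuity point of $\mathcal L_\rho$. The same expansion holds for the LOCC entanglement cost of $\rho_{\rm mc}^{\otimes n}$.*

The proof has an achievability part (Lemma 6) and a converse part (Lemma 7). Both use a central limit lemma, for which we need some notation.

Let $\mathcal V$ be the real span of $H_0$, $A_k+A_k^\dagger$ and $i(A_k-A_k^\dagger)$. Extend $G\mapsto\hat G$ linearly to $\mathcal V$. A *Weyl polynomial* is a finite sum $w=\sum_jc_je^{i\hat G_j}$ with $G_j\in\mathcal V$. Its $n$-copy version is
$$w^{(n)}:=\sum_jc_j\big(e^{iG_j/\sqrt n}\big)^{\otimes n}.$$
Weyl polynomials form a weakly dense $*$-subalgebra of $\mathfrak M$. Put $\rho_n:=\rho^{\otimes n}$ and $X_n:=n^{-1/2}\sum_i(H^{(i)}-C_f)$, where $H^{(i)}$ acts on copy $i$.

**Lemma 5 (Central limit).**

1. *Let $p,p'$ be products of Weyl polynomials and their adjoints. Let $p^{(n)},p'^{(n)}$ be the corresponding products of $n$-copy versions. Then*
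$$\operatorname{tr}\big[\sqrt{\rho_n}\,p^{(n)}\sqrt{\rho_n}\,p'^{(n)}\big]\to\operatorname{Tr}\big[\sqrt\tau\,p\sqrt\tau\,p'\big].$$
2. *Let $u$ range over a fixed finite set. Let $\rho_n=\sum_u\rho_{u,n}$ with $\rho_{u,n}\ge0$, and let the functions $f_u$ be bounded and continuous. Then*
$$\limsup_n\sum_u\operatorname{tr}\rho_{u,n}f_u(X_n)\le\sup_{\tau=\sum\tau_u}\sum_u\operatorname{Tr}\tau_uf_u(X).$$

The proof is in Appendix A.

### 4.3 Achievability

**Lemma 6 (Achievability).** *If $z'<z$, then $\liminf_nQ_n(z)\ge\mathcal L_\rho(z')$.*

**Proof.** Fix a decomposition $\tau_u=\sqrt\tau E_u\sqrt\tau$ in (6).

For each $u$, take an optimal decomposition with $\sum_yp_yu(\psi_y)=u$. Let $\Omega_u$ be the matrix with columns $\sqrt{p_y}\psi_y$. Write $\Omega_u=\sqrt\rho R_u$, where $R_uR_u^\dagger$ is the identity on $W$.

Let $K$ act on matrices of this size by multiplying entry $(b,y)$ by
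$$K(b,y):=\begin{cases}-\ln|\psi_y(b)|^2,&\psi_y(b)\ne0,\\ \ln n,&\psi_y(b)=0.\end{cases}$$
This map is self-adjoint for the Hilbert–Schmidt inner product and has norm $O(\ln n)$. By Lemma 2,
$$K\Omega_u=H\Omega_u+\zeta,\qquad \Pi\zeta=0,\qquad\|\zeta\|_2^2=u.\tag{7}$$

For $G,G'\in\mathcal V$, expand
$$\big\langle\sqrt\rho\,e^{iG'/\sqrt n}R_u,\ e^{it(K-C_f)/\sqrt n}\,\sqrt\rho\,e^{iG/\sqrt n}R_u\big\rangle$$
to second order. In every term of order at most two, $K$ acts directly on $\Omega_u$ on one side of the inner product. By (7), replacing $K$ by $H$ changes only the coefficient of $t^2$. So this expression equals the same one with $H$ in place of $K$, minus $t^2u/(2n)$, up to $O(n^{-3/2}\ln^3n)$.

Take $n$th powers and apply Lemma 5(1). For a Weyl polynomial $w$, weight each pair of strings $(b,y)$ by the squared modulus of the corresponding entry of $\sqrt{\rho_n}\,w^{(n)}R_u^{\otimes n}$. Under these weights, the characteristic function of
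$$n^{-1/2}\Big(\sum_iK(b_i,y_i)-nC_f\Big)$$
converges to
$$e^{-t^2u/2}\operatorname{Tr}\big[\sqrt\tau\,ww^\dagger\sqrt\tau\,e^{itX}\big].\tag{8}$$

To column $y$ assign the list
$$T_y:=\Big\{b:\sum_iK(b_i,y_i)\le nC_f+z\sqrt n-d\Big\}.$$
Since $\sum_be^{-K(b,y)}\le1+d/n$ on each copy, $|T_y|\le e^{nC_f+z\sqrt n}$. By (8) and Lévy's continuity theorem, the total weight inside the lists has lower limit at least
$$\operatorname{Tr}\Big[\sqrt\tau\,ww^\dagger\sqrt\tau\,\Phi\big((z'-X)/\sqrt u\big)\Big].$$

It remains to assemble a valid decomposition of $\rho_n$. Choose a Weyl polynomial $w_u$ for each $u$, and put
$$\Sigma_n:=\sum_uw_u^{(n)}w_u^{(n)\dagger},\qquad \Gamma_n:=\max(\Sigma_n,1)^{-1/2}.$$
Since $\Gamma_n\Sigma_n\Gamma_n\le1$, the columns of the matrices $\sqrt{\rho_n}\,\Gamma_nw_u^{(n)}R_u^{\otimes n}$ can be completed to a decomposition of $\rho_n$. The total squared Hilbert–Schmidt change caused by $\Gamma_n$ is
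$$\operatorname{tr}\rho_n(\sqrt{\Sigma_n}-1)_+^2\le\operatorname{tr}\rho_n(\Sigma_n-1)^2 .$$
With $\Sigma:=\sum_uw_uw_u^\dagger$, the triangle inequality and Lemma 5(1) give
$$\liminf_n\sqrt{Q_n(z)}\ge\Big(\sum_u\operatorname{Tr}\Big[\sqrt\tau\,w_uw_u^\dagger\sqrt\tau\,\Phi\Big(\frac{z'-X}{\sqrt u}\Big)\Big]\Big)^{1/2}-\big(\operatorname{Tr}\tau(\Sigma-1)^2\big)^{1/2}.$$
By Kaplansky's density theorem, we may let $w_u\to E_u^{1/2}$ strongly through self-adjoint contractions. Then $\Sigma\to1$ strongly, and the lemma follows. ∎

### 4.4 Converse

**Lemma 7 (Converse).** *If $z<z'$, then $\limsup_nQ_n(z)\le\mathcal L_\rho(z')$.*

The proof first shows that, on the event of success, $o(n)$ of Bob's outcomes determine the noise variance of almost all remaining copies. This step combines pinning [RT12] with conditioning on success [TW20]. We then replace the surprisals by $H$ one copy at a time, in the manner of Lindeberg. We need the following stability statement, proved in Appendix B.

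**Lemma 8 (Stability).** *There is a continuous function $\bar u\ge0$ on the probability simplex with the following properties for every $\delta>0$.*

1. *There is a constant $C_\delta$ such that, whenever $\ell\ge1$, $\min_bq_b\ge e^{-\ell}$, and $\psi\in W$ is a unit vector,*
$$\big|\langle\psi|K_q^2-H^2|\psi\rangle-\bar u(q)\big|\le\delta+C_\delta\,\ell\,\langle\psi|K_q-H|\psi\rangle .$$
2. *There is $\gamma>0$ with the following property. Suppose an ensemble of states $\omega$ on $W$ has mean within $\gamma$ of $\rho$, and the mean of $S(\operatorname{diag}\omega)-\operatorname{tr}H\omega$ is at most $\gamma$. Then the mean of $\bar u(\operatorname{diag}\omega)$ is within $\delta$ of $[u_-,u_+]$.*

**Proof of Lemma 7.** We may pass to a subsequence of strategies $\{\psi_j,T_j\}$ whose success probabilities $Q$ tend to $\limsup_nQ_n(z)$ and satisfy $Q\ge Q_0>0$.

Apply a uniformly random permutation of the copies to both $\psi_j$ and $T_j$, and include the permutation in the label $j$. This gives a decomposition of $\rho_n$ with the same success probability. Every $\psi_j$ lies in $W^{\otimes n}$.

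Let $(J,B_1,\dots,B_n)$ have the law $\mathbb P(j,b)=|\psi_j(b)|^2$. Let $\tilde{\mathbb P}$ be this law conditioned on $B\in T_J$, so that $\tilde{\mathbb P}\le\mathbb P/Q_0$. Let $\mathcal F_k$ be generated by $J,B_1,\dots,B_k$. For $i>k$ define:

- $\omega_{i|k}$, the state of copy $i$ given $\mathcal F_k$;
- $q_{i|k}:=\operatorname{diag}\omega_{i|k}$, the law of $B_i$ given $\mathcal F_k$ under $\mathbb P$;
- $\tilde q_{i|k}$, the same conditional law under $\tilde{\mathbb P}$, taken uniform on histories of $\tilde{\mathbb P}$-probability zero.

*Step 1: the variance is determined early.* By symmetry, the nonnegative numbers
$$h_k:=\tilde{\mathbb E}S(\tilde q_{i|k}),\qquad \kappa_k:=\tilde{\mathbb E}D(\tilde q_{i|k}\|q_{i|k}),\qquad e_k:=\tilde{\mathbb E}\big[S(q_{i|k})-\operatorname{tr}H\omega_{i|k}\big]$$
do not depend on $i>k$. The chain rules for entropy and relative entropy give
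$$\sum_{k<n}h_k\le nC_f+z\sqrt n,\qquad\sum_{k<n}\kappa_k\le\ln(1/Q_0).\tag{9}$$

Put $\bar\omega_k:=(n-k)^{-1}\sum_{i>k}\omega_{i|k}$. For any observable $G$, the number $\operatorname{tr}G\bar\omega_k$ is a conditional expectation of the empirical mean of $G$ on the last $n-k$ copies. Their unconditional state is $\rho^{\otimes(n-k)}$. Hence
$$\tilde{\mathbb E}\|\bar\omega_k-\rho\|_1\le Q_0^{-1}\,\mathbb E\|\bar\omega_k-\rho\|_1=O((n-k)^{-1/2}).\tag{10}$$

Entropy is Hölder continuous with exponent $2/3$ on the simplex. Pinsker's inequality, Jensen's inequality and (10) therefore give
$$h_k=C_f+e_k+O\big(\kappa_k^{1/3}+(n-k)^{-1/2}\big).$$
By (9), these error terms sum to $O(n^{2/3})$. Since $e_k\ge0$, another use of (9) yields
$$\sum_{k<n}\big(e_k+\kappa_k+|h_k-C_f|\big)=O(n^{2/3}).$$
Choose $m\le n^{3/4}$ for which the summand is $O(n^{-1/12})$. Then
$$\frac1n\sum_{k>m}\tilde{\mathbb E}D(\tilde q_{k|k-1}\|\tilde q_{k|m})=\frac1n\sum_{k>m}(h_m-h_{k-1})\to0.\tag{11}$$

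Define the distributions $q_k(b):=(1-\frac1n)\tilde q_{k|k-1}(b)+\frac1{nd}$ for all $k$. For $k\ge m$, put
$$\Xi_k:=\frac1n\sum_{m<i\le k}|\bar u(q_i)-\hat u_i|,\qquad v_k:=\frac1n\sum_{i>k}\hat u_i,\qquad\text{where }\hat u_i:=\bar u(q_{i|m}).$$
By (11), $\kappa_m\to0$ and the uniform continuity of $\bar u$, we have $\tilde{\mathbb E}\,\Xi_n\to0$. By (10), $e_m\to0$ and Lemma 8(2), the distance from $v_m$ to $[u_-,u_+]$ tends to zero in $\tilde{\mathbb P}$-probability.

Fix $\delta>0$. Let $\chi_k$ be the indicator that $\Xi_k\le\delta$ and that $v_m$ is within $\delta$ of $[u_-,u_+]$. The sequence $\chi_k$ is nonincreasing, and
$$\tilde{\mathbb P}(\chi_n=1)\to1.\tag{12}$$
All $v_k$, and $\chi_m$, are $\mathcal F_m$-measurable. For $k>m$, $\chi_k$ is $\mathcal F_{k-1}$-measurable.

*Step 2: replacing one copy.* Let $f(x)=(1+e^{(x-x_0)/s})^{-1}$ with fixed $x_0$ and $s>0$, and put $f_v(x):=\mathbb Ef(x+\sqrt vN)$. Uniformly in $v\ge0$, the first three derivatives of $f_v$ are bounded, and
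$$f_v'\le0,\qquad |f_v''|\le|f_v'|/s .$$

Let $\psi\in W$ be a unit vector, let $\min_bq_b\ge1/(nd)$, and let $0\le\hat u\le\max\bar u$. Write $\langle\cdot\rangle$ for expectation in $\psi$, and put $g:=\langle K_q-H\rangle\ge0$. Taylor's formula gives, uniformly in $x$ and $v$,
$$\begin{aligned}&\big\langle f_v(x+K_q/\sqrt n)\big\rangle-\big\langle f_{v+\hat u/n}(x+H/\sqrt n)\big\rangle\\&\qquad=\frac{f_v'(x)}{\sqrt n}\,g+\frac{f_v''(x)}{2n}\big(\langle K_q^2-H^2\rangle-\hat u\big)+O\Big(\frac{\ln^3n}{n^{3/2}}\Big).\end{aligned}$$
Apply Lemma 8(1) with $\ell=\ln(nd)$. Its term proportional to $g$ contributes at most $C_\delta\ell\,|f_v'(x)|g/(2sn)$. For large $n$, this is absorbed by the negative first order term. The difference above is therefore at most
$$\frac Cn\big(\delta+|\bar u(q)-\hat u|\big)+O(n^{-3/2}\ln^3n),\tag{13}$$
where $C$ depends only on $f$.

*Step 3: replacing the last $n-m$ copies.* In *experiment $k$*, we read $J$, measure the first $k$ copies in the reference basis, and measure the others in an eigenbasis of $H$ on $W$. Let $\mathbb E_k$ denote expectation in this experiment, let $H_i$ be the eigenvalue observed on copy $i$, and put
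$$Z_k:=n^{-1/2}\Big(-\sum_{i\le k}\ln q_i(B_i)+\sum_{i>k}H_i-nC_f\Big).$$

Experiments $k$ and $k-1$ differ only on copy $k$. Condition on $J$ and on the outcomes of all other copies. Then copy $k$ is in a unit vector of $W$. For $k>m$, the quantities $q_k,\hat u_k,v_k,\chi_k$ are fixed by this conditioning. So (13) applies, and $\chi_k\le\chi_{k-1}$ gives
$$\mathbb E_k[\chi_kf_{v_k}(Z_k)]\le\mathbb E_{k-1}[\chi_{k-1}f_{v_{k-1}}(Z_{k-1})]+\frac Cn\,\mathbb E\big[\delta+\chi_k|\bar u(q_k)-\hat u_k|\big]+o(1/n).$$
By the definition of $\chi_k$, we have $n^{-1}\sum_{k>m}\chi_k|\bar u(q_k)-\hat u_k|\le\delta$ on every path. Summing over $k$ yields
$$\mathbb E_n[\chi_nf(Z_n)]\le\mathbb E_m[\chi_mf_{v_m}(Z_m)]+2C\delta+o(1).\tag{14}$$

*Step 4: discarding the first $m$ copies.* Put
$$Y:=n^{-1/2}\Big(-\sum_{i\le m}\ln q_i(B_i)-mC_f\Big).$$
Apply (13) to the first $m$ copies, with $v=\hat u=0$ and an arbitrary fixed logistic function $\lambda$ in place of $f$. Each replacement costs $O(1/n)$, so
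$$\mathbb E\lambda(Y)\le\mathbb E_0\,\lambda\Big(n^{-1/2}\sum_{i\le m}(H_i-C_f)\Big)+O(m/n)\to\lambda(0).$$
Center $\lambda$ at $-\delta/2$ and let its width tend to zero. This shows that $\mathbb P(Y<-\delta)\to0$.

*Step 5: conclusion.* Put $c:=(z'-z)/3$ and fix $\eta>0$. Choose $f$ with $f\ge1-\eta$ on $(-\infty,z+c]$ and $f\le\eta$ on $[z'-c,\infty)$. Take $\delta<c$.

For $n\ge2$ we have $-\sum_i\ln q_i(B_i)\le-\ln\tilde{\mathbb P}(B|J)+2$. Also,
$$\tilde{\mathbb P}\big(-\ln\tilde{\mathbb P}(B|J)>\ln|T_J|+t\big)\le e^{-t}.$$
Thus $\tilde{\mathbb P}(Z_n\le z+c)\to1$. Together with (12), this gives
$$(1-\eta)Q\le\mathbb E_n[\chi_nf(Z_n)]+o(1).$$

Fix a finite $\delta$-net of $[u_-,u_+]$, and let $u$ be the point of the net nearest to $v_m$. When $\chi_m=1$, replacing $f_{v_m}$ by $f_u$ costs at most $\delta\|f''\|_\infty$. Group the conditional states of the last $n-m$ copies according to $u$. This gives a decomposition $\rho_{n-m}=\sum_u\rho_{u,n-m}$.

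Now use (14), Step 4 and $m/n\to0$ to obtain
$$(1-\eta)Q\le\sum_u\operatorname{tr}\rho_{u,n-m}\,f_u(X_{n-m}-\delta)+C'\delta+o(1),$$
where $C'$ depends only on $f$. Our choice of $f$ ensures that
$$f_u(x-\delta)\le\Phi\big((z'-x)/\sqrt u\big)+\eta .$$
By Lemma 5(2), $(1-\eta)\lim Q\le\mathcal L_\rho(z')+\eta+C'\delta$. Let $\delta\to0$ and then $\eta\to0$. ∎

**Proof of Theorem 4.** Lemmas 6 and 7 give convergence at continuity points. By Proposition 1, it remains to show that $\mathcal L_\rho$ crosses each level in $(0,1)$ at a single point.

If $V_0=0$, then $X=0$ and $\mathcal L_\rho(z)=\max_\pm\Phi(z/\sqrt{u_\pm})$, so this is clear.

Let $V_0>0$. For $z<z'$, put $D_u(x):=\Pr(z<x+\sqrt uN\le z')$. Since $\sum_u\tau_u=\tau$,
$$\operatorname{Tr}\tau\inf_uD_u(X)\le\mathcal L_\rho(z')-\mathcal L_\rho(z)\le\operatorname{Tr}\tau\sup_uD_u(X).$$
The left side is positive, because $\inf_uD_u>0$ on $(z,z')$. The right side tends to zero as the interval shrinks to a point, by dominated convergence. So $\mathcal L_\rho$ is continuous and strictly increasing. Its limits at $\mp\infty$ are $0$ and $1$, again by dominated convergence. ∎

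## 5 Failure of the Gaussian law

### 5.1 The four regimes

Define
$$\mathcal L^{\rm cl}_\rho(z):=\mathbb E\max_\pm\Phi\Big(\frac{z-\sqrt{V_0}N}{\sqrt{u_\pm}}\Big).\tag{15}$$
This is the distribution function of $\sqrt{V_0}N+\Theta$. Here $\Theta$ is independent of $N$ and equals $\sqrt{u_-}|N'|$ or $-\sqrt{u_+}|N'|$ with probability $\frac12$ each, for a standard normal $N'$.

**Theorem 9.** *For every state $\rho$ and every real $z$,*
$$\max_\pm\Phi(z/\sqrt{V_\pm})\le\mathcal L_\rho(z)\le\mathcal L^{\rm cl}_\rho(z).\tag{16}$$

1. *The expansion (1) holds for all $\varepsilon\in(0,1)$ with one constant $V$ if and only if $V_-=V_+$.*
2. *If $[H,\rho]=0$, then $\mathcal L_\rho=\mathcal L_\rho^{\rm cl}$.*
3. *If $V_-<V_+$ and $V_0>0$, the first inequality in (16) is strict for every $z$.*
4. *If $V_-<V_+$ and $[H,\rho]\neq0$, the second inequality in (16) is also strict for every $z$.*

**Proof.** Write $g_u(x):=\Phi((z-x)/\sqrt u)$ and $g^*:=\max_ug_u$. The maximum is attained at $u_-$ for $x\le z$ and at $u_+$ for $x>z$. A constant choice of $u$ gives the first inequality in (16), and $g_u\le g^*$ gives the second.

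*Part 1.* If $V_-=V_+$, then only one value of $u$ is available, and (1) follows. Conversely, (16) implies
$$\mathcal L_\rho^{-1}(p)\le\sqrt{V_\pm}\,\Phi^{-1}(p)$$
for both signs. If (1) holds, then $p>\frac12$ gives $V\le V_-$, and $p<\frac12$ gives $V\ge V_+$.

*Part 2.* The model is classical, so we may choose $u$ as a function of $X$.

*Part 3.* The function $\operatorname{Tr}[\sqrt\tau e^{isX}\sqrt\tau e^{itX}]$ is the characteristic function of a centered Gaussian pair $(X',X)$. Both variances are $V_0$, and the correlation is
$$\beta=V_0^{-1}\operatorname{tr}\big[\sqrt\rho\,(H-C_f)\sqrt\rho\,(H-C_f)\big]>0.$$
Choose $E_{u_-}=\mathbf 1[\beta X\le z]$ and $E_{u_+}=1-E_{u_-}$. The resulting value in (6) is
$$\mathbb E\max_\pm\Phi\Big(\frac{z-\beta X'}{\sqrt{(1-\beta^2)V_0+u_\pm}}\Big).$$
Fixing either sign in place of the maximum gives $\Phi(z/\sqrt{V_\pm})$. The maximum is strictly better, because $z-\beta X'$ takes both signs with positive probability.

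*Part 4.* Let $u_0$ be the midpoint of $[u_-,u_+]$. The function $c:=g^*-g_{u_0}$ is positive except possibly at $z$. Put $E:=\mathbf 1[X\le z]$.

Given a decomposition, let $\tau_1$ collect the terms with $u>u_0$ and let $\tau_2$ collect the rest. The value of the decomposition falls short of $\mathcal L^{\rm cl}_\rho(z)$ by at least
$$\operatorname{Tr}\tau_1c(X)E+\operatorname{Tr}\tau_2c(X)(1-E).$$
Suppose this tends to zero along a sequence of decompositions. Since $\tau_1,\tau_2\le\tau$ and $X$ has a density under $\tau$, both $\operatorname{Tr}\tau_1E$ and $\operatorname{Tr}\tau_2(1-E)$ tend to zero. Cauchy–Schwarz gives
$$\|E\tau(1-E)\|_1\le(\operatorname{Tr}\tau_1E)^{1/2}+(\operatorname{Tr}\tau_2(1-E))^{1/2},$$
so $E\tau(1-E)=0$.

However, there is at least one oscillator. In the representation that diagonalizes all $a_k+a_k^\dagger$, the state $\tau$ has a strictly positive Gaussian kernel. For each $\xi$, the operator $E$ is the indicator of a half-space. Hence $E\tau(1-E)\ne0$, a contradiction. ∎

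**Remark 2.** Under the hypotheses of part 3, $\mathcal L_\rho(0)>\frac12$. At $\varepsilon^2=\frac12$, the cost therefore lies below $nC_f$ by a positive multiple of $\sqrt n$. So (1) fails even if $V$ is allowed to depend on $\varepsilon$.

### 5.2 Examples

**Two varentropies.** Define an isometry $\iota:\mathbb C^2\to\mathbb C^6$ by
$$\iota\phi=\tfrac12(\phi_0,\ \phi_0,\ \phi_1,\ \phi_1,\ \phi_0+\phi_1,\ \phi_0-\phi_1),$$
and put $\rho_6:=\frac12\iota\iota^\dagger$. Let $h$ be the binary entropy. If the unit vector $\phi$ has Bloch coordinates $(x_1,x_2,x_3)$, then
$$S(\iota\phi)=\tfrac32\ln2+\tfrac12h\big(\tfrac{1+x_1}2\big)+\tfrac12h\big(\tfrac{1+x_3}2\big).$$
The power series of $h$ gives $h(\frac{1+x}2)\ge(1-x^2)\ln2$, with equality only at $x\in\{0,\pm1\}$. Hence $S(\iota\phi)\ge2\ln2$, with equality exactly at $|0\rangle,|1\rangle,|+\rangle,|-\rangle$. This is the qubit case of [MU88].

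Thus $H=2\ln2\cdot\Pi$ and $V_0=0$. The first two vectors have the flat distribution on four points, so $u=0$. The last two have the distribution $(\frac18,\frac18,\frac18,\frac18,\frac12)$ on their support, so $u=\ln^22$. Each pair decomposes $\rho_6$. Therefore $V_-=0$ and $V_+=\ln^22$, which is the second row of Table 1.

**Direct sums.** Let $\rho=\frac12\rho_6\oplus\frac12\sigma$, where $\sigma$ has full rank on its block. We have
$$S(\sqrt t\,\psi_1\oplus\sqrt{1-t}\,\psi_2)=h(t)+tS(\psi_1)+(1-t)S(\psi_2).$$
So $H$ is the direct sum of the two blocks' operators, and every tight vector lies in one block. It follows that
$$u_-=0,\qquad u_+=\tfrac12\ln^22 .$$

**A limit different from one half.** Take $\sigma$ one-dimensional. Then $C_f=\ln2$, $V_0=\ln^22$ and $[H,\rho]=0$. By (15), the optimal squared fidelity for preparing $\rho^{\otimes n}$ from exactly $n$ maximally coherent qubits converges to
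$$\mathcal L_\rho(0)=\frac12+\Pr\big(N>0,\ N'\le-\sqrt2N\big)=\frac12+\frac1{2\pi}\arctan\frac1{\sqrt2}\approx0.598 .$$

**The oscillators are necessary.** Take
$$\sigma_t=\frac12\begin{pmatrix}1+t&1/2\\1/2&1-t\end{pmatrix},\qquad|t|<\frac{\sqrt3}2 .$$
For qubits, $C_f(\sigma)=h\big(\frac12+\frac12\sqrt{1-4|\sigma_{01}|^2}\big)$ [YZCM15]. Differentiating shows that the qubit block of $H$ is $\alpha+\alpha'\sigma_x$, where $\sigma_x$ is the Pauli matrix and $\alpha$ and $\alpha'>0$ do not depend on $t$.

The states $\rho_t=\frac12\rho_6\oplus\frac12\sigma_t$ therefore share the same $C_f$, $V_0$, $V_-$ and $V_+$. But $[H,\rho_t]=0$ only at $t=0$. By Theorem 9, for every $t\ne0$ and every $\varepsilon\in(0,1)$, the second order cost of $\rho_t$ is strictly larger than that of $\rho_0$. No formula in these four numbers can give the second order term.

## 6 Conclusions

We have answered the question of [HFW20] on the second order term of the coherence cost under IO, for every finite-dimensional state. The Gaussian form of their distillation theorem extends to the cost exactly when $V_-=V_+$. Otherwise the tradeoff is given by (6), which can depend on how far $H$ is from commuting with $\rho$.

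Two questions remain. In the last row of Table 1, we have a formula independent of $n$, but no closed form and no optimal measurement. Also, our remainder is only $o(\sqrt n)$, and its true order when $V_-<V_+$ is not determined here.

## References

[BD11] F. Buscemi and N. Datta. Entanglement cost in practical scenarios. *Phys. Rev. Lett.* 106, 130503, 2011.

[DL15] N. Datta and F. Leditzky. Second-order asymptotics for source coding, dense coding, and pure-state entanglement conversions. *IEEE Trans. Inf. Theory* 61, 582, 2015.

[GVV89] D. Goderis, A. Verbeure, and P. Vets. Non-commutative central limits. *Probab. Theory Relat. Fields* 82, 527, 1989.

[HFW20] M. Hayashi, K. Fang, and K. Wang. Finite block length analysis on quantum coherence distillation and incoherent randomness extraction. arXiv:2002.12004.

[KG09] J. Kahn and M. Guţă. Local asymptotic normality for finite dimensional quantum systems. *Commun. Math. Phys.* 289, 597, 2009.

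[MU88] H. Maassen and J. Uffink. Generalized entropic uncertainty relations. *Phys. Rev. Lett.* 60, 1103, 1988.

[PG26] M. Parentin and R. Ganardi. All about entanglement cost. arXiv:2612.27193.

[PPV10] Y. Polyanskiy, H. V. Poor, and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory* 56, 2307, 2010.

[QQ26] Entanglement cost of all qubit-qudit states. arXiv:2612.26557.

[RT12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[Sho04] P. W. Shor. Equivalence of additivity questions in quantum information theory. *Commun. Math. Phys.* 246, 453, 2004.

[SKB10] A. Streltsov, H. Kampermann, and D. Bruß. Linking a distance measure of entanglement to its convex roof. *New J. Phys.* 12, 123004, 2010.

[TW20] H. Tyagi and S. Watanabe. Strong converse using change of measure arguments. *IEEE Trans. Inf. Theory* 66, 689, 2020.

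[WSA20] A. B. Wagner, N. V. Shende, and Y. Altuğ. A new method for employing feedback to improve coding performance. *IEEE Trans. Inf. Theory* 66, 2020.

[WY16] A. Winter and D. Yang. Operational resource theory of coherence. *Phys. Rev. Lett.* 116, 120404, 2016.

[YZCM15] X. Yuan, H. Zhou, Z. Cao, and X. Ma. Intrinsic randomness as a measure of quantum coherence. *Phys. Rev. A* 92, 022124, 2015.

[ZLY+18] Q. Zhao, Y. Liu, X. Yuan, E. Chitambar, and X. Ma. One-shot coherence dilution. *Phys. Rev. Lett.* 120, 070403, 2018.

## Appendix A: Proof of Lemma 5

*Part 1.* The thermal state satisfies $a_k\sqrt\tau=\sqrt{r_k}\sqrt\tau a_k$, which matches (4), and $\operatorname{Tr}\tau a_ka_k^\dagger=(1-r_k)^{-1}$. Components with different ratios $r_k$ are uncorrelated in both models. By (5), all $G,G'\in\mathcal V$ therefore have mean zero and satisfy
$$\operatorname{tr}\rho GG'=\operatorname{Tr}\tau\hat G\hat G',\qquad\operatorname{tr}\sqrt\rho\,G\sqrt\rho\,G'=\operatorname{Tr}\sqrt\tau\,\hat G\sqrt\tau\,\hat G'.\tag{17}$$

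By linearity, it suffices to treat products of exponentials. The $n$-copy trace is then the $n$th power of $1+\theta/n+O(n^{-3/2})$, where $\theta$ is a sum of the two-point functions on the left of (17). By Wick's formula, the Gaussian trace is the exponential of the same sum formed with the right sides of (17). Both therefore give $e^\theta$ in the limit.

*Part 2.* Pass to a subnet along which the left side tends to its upper limit and all the bounded numbers $\operatorname{tr}\rho_{u,n}(e^{iG/\sqrt n})^{\otimes n}$ converge. Define
$$\varphi_u(w):=\lim\operatorname{tr}\rho_{u,n}w^{(n)}.$$

Suppose an algebraic expression in Weyl polynomials is the zero operator. By part 1, its $n$-copy version $\Delta_n$ satisfies $\operatorname{tr}\rho_n\Delta_n^\dagger\Delta_n\to0$. Since $\rho_{u,n}\le\rho_n$, Cauchy–Schwarz gives $\operatorname{tr}\rho_{u,n}\Delta_n\to0$. Hence $\varphi_u$ is well defined, and
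$$\varphi_u(w^\dagger w)=\lim\operatorname{tr}\rho_{u,n}w^{(n)\dagger}w^{(n)}\ge0 .$$

The positive functionals $\varphi_u$ sum to $\operatorname{Tr}(\tau\,\cdot)$. A positive functional dominated by this state is given by a positive operator in the commutant of its GNS representation, so it extends normally to $\mathfrak M$. Thus $\varphi_u=\operatorname{Tr}(\tau_u\,\cdot)$ with $\tau_u\ge0$ and $\sum_u\tau_u=\tau$.

The laws of $X_n$ under $\rho_{u,n}$ are tight, being dominated by its law under $\rho_n$. Their characteristic functions converge to $\operatorname{Tr}\tau_ue^{itX}$. So they converge weakly along the subnet, which proves the claim. ∎

## Appendix B: Proof of Lemma 8

By Lemma 2(3), the map $\psi\psi^\dagger\mapsto|\psi|^2$ is injective on the compact set of tight states. So $u(\psi)$ is a continuous function of $|\psi|^2$ on the image. By Tietze's theorem, it extends to a continuous function $\bar u\ge0$ on the simplex.

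*Part 1.* Put $g:=\langle\psi|K_q-H|\psi\rangle$. By (3), $g$ is lower semicontinuous in $(\psi,q)$, and it vanishes only at points where $u(\psi)=\bar u(q)$. It therefore has a positive lower bound on the compact set where $|u(\psi)-\bar u(q)|\ge\delta/2$. Since $u$ and $\bar u$ are bounded,
$$|u(\psi)-\bar u(q)|\le\delta/2+C'_\delta\,g .$$

Let $p=|\psi|^2$ and put $t_b:=\ln(p_b/q_b)\le\ell$ for $p_b>0$. For $t\le\ell$ we have $t^2\le(2+\ell)(t-1+e^{-t})$. Hence
$$\|K_q\psi-K_\psi\psi\|^2=\sum_bp_bt_b^2\le(2+\ell)D(p\|q)\le3\ell g .$$
The norm $\|K_\psi\psi\|$ is bounded by a constant depending only on $d$. Therefore
$$\big|\,\|K_q\psi\|^2-\|K_\psi\psi\|^2\big|\le C\sqrt{\ell g}+3\ell g\le\delta/2+C''_\delta\,\ell g .$$
Adding the two estimates proves part 1.

*Part 2.* If the claim fails, take counterexamples with $\gamma\to0$ and pass to a weak limit of the ensembles. The limit has mean $\rho$. It is supported on the zero set of the continuous nonnegative function $S(\operatorname{diag}\omega)-\operatorname{tr}H\omega$.

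By Lemma 2(3), this zero set consists of tight pure states, on which $\bar u=u$. By Carathéodory's theorem, a finite optimal decomposition has the same mean of $u$. That mean lies in $[u_-,u_+]$, a contradiction. ∎
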